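# Dynamic Admission in Large Loss Systems with Heterogeneous Arrivals: Flat Fees, cμ-Rules and the Value of Remaining Service Times

Claude

*Autonomous unpublished manuscript*

We study dynamic admission to an overloaded $M/G/c/c$ system whose customers differ in service-time law and in rejection cost, as $c$ and the arrival rate grow in proportion. Service times have bounded densities with cubic decay and are unknown before admission, and the net value of a customer is continuously distributed near zero. We find the exact leading term, of order $c^{1/3}$, of the least attainable cost in excess of the fluid bound. If remaining service times are not observed, this term is attained by a rule that sees only the number of idle servers and adds a flat fee to a fixed price per unit of time. Keeping the $c\mu$ order, which is optimal among static policies, multiplies the excess cost by $(1+v^2)^{1/3}$, where $v$ is the coefficient of variation of the mean service times of the marginal customers. Observing the remaining service times multiplies it by a universal constant, which lies in $[2^{-1/3},1)$.

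(*Multichannel Queues; Admission Control; Value of Information; Asymptotic Optimality*)

## 1. Introduction

Emergency fleets, rental firms and computing centers often turn a customer away while servers are idle, because a better customer may need the server later. Their operators must decide how to rank customers and what to monitor.

Carrizosa, Conde and Muñoz-Márquez (1998) settled the ranking question for static policies in the $M/G/c/c$ system. A $c\mu$-rule is optimal: customers are ranked by rejection cost per unit of mean service time. They observed that a controller using the number of busy servers and the remaining processing times should do better, and they left the dynamic problem open.

Exact dynamic solutions are known for one server (Lippman and Ross 1971) and for a common exponential service law (Miller 1969). With unequal service rates, even two classes are only partly understood (Örmeci et al. 2001). Static policies earn at least $15/19$ of the optimal reward (Besbes et al. 2022, Elmachtoub and Shi 2023), and their excess cost over the fluid bound, or *regret*, is $O(\sqrt c)$ (Levi and Radovanović 2010). For finitely many exponential classes with fixed rewards and a nondegenerate fluid problem, the optimal regret is logarithmic (Xie et al. 2025).

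The closest earlier work concerns continuously distributed rewards. Kim and Randhawa (2018) found the exponent $1/3$, and an associated drift control problem, in a queue with exponential service. For loss systems, Balseiro et al. (2023) proved that the best policy based on the number of idle servers has regret $c^{1/3}$ up to logarithmic factors. Their analysis rests on a product form that needs service time and reward to be independent within a class, and their lower bound is for that family of policies. Spencer et al. (2014) and Bray (2026) study controllers that foresee future arrivals, which ours do not.

In this paper we solve the dynamic problem to leading order, for large overloaded systems satisfying the two regularity assumptions of §2. There are three conclusions.

1. The $c\mu$ order is in general no longer optimal. The price per unit of time should stay fixed, and congestion should be met by a fee that is the same for every customer. The best state-dependent $c\mu$-rule is worse by an explicit factor, which can be arbitrarily large.
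2. If remaining service times are unknown, the number of idle servers is all that need be monitored. The groups and elapsed times of the customers in service do not improve the leading term.
3. Remaining service times do improve it. They save a fraction of the regret that is positive, is less than 21%, and is the same for all systems satisfying the assumptions.

The first conclusion has a simple explanation. The pool of idle servers turns over in a time of order $c^{-1/3}$. On that scale an admission removes one server, whatever the length of the job. Garg and Nazerzadeh (2022) also favor additive over multiplicative surge prices, for a different reason, namely the incentives of drivers.

Section 2 gives the model and the main theorem. Lower bounds are stated in §3, and policies attaining them are constructed in §4. Section 5 concludes, and the longer proofs are in the appendix.

## 2. The Model

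There are $c$ identical servers and no waiting room. A customer's group $i$ consists of a service type $k$ in a compact metric space $J$, a rejection cost $\Delta\ge0$, and an independent uniform mark used to break ties. Customers arrive as a Poisson process of intensity $c\,dt\,\nu(di)$, where $\nu$ is a fixed finite measure with $\int\Delta\,d\nu<\infty$. A customer of type $k$ has an independent service time $S$ with density $g_k$, tail $\bar G_k$ and mean $s_k$. The goal is to minimize the long-run rejection cost per unit of time.

ASSUMPTION A1. *The map $k\mapsto g_k$ is continuous into $L^1$, and $g_k(t)\le H(1+t)^{-3}$ for some constant $H$.*

ASSUMPTION A2. *There is $\theta>0$ such that the net value $z=\Delta-\theta s_k$ satisfies $\int_{z>0}s_k\,d\nu=1$. As $\varepsilon\downarrow0$, the image of $\nu/\varepsilon$ under $(k,z/\varepsilon)$ converges vaguely on $J\times\mathbb R$ to $\eta(dk)\,dz$, where $\eta$ is a nonzero finite measure.*

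Thus $\theta$ is the price per unit of time that equates load and capacity, and $\eta$ describes the marginal customers. The second part of A2 holds for finitely many types whose rejection costs have densities that are continuous and positive at $\theta s_k$. It also holds if $\Delta\equiv1$ and $s_k$ grows linearly with a distance $k$ that has a positive continuous density, as in emergency services. It fails for finitely many groups with fixed costs.

Let $X(t)$ be the number of idle servers. A policy is a predictable admission indicator $\chi(t,i)$ that vanishes when $X(t-)=0$. Independent randomization is allowed. We consider two kinds of controller.

- An *uninformed* controller ($j=0$) knows the arrival times and groups of earlier customers, which of their service times have expired, and when.
- An *informed* controller ($j=1$) also knows the full service times of earlier customers.

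Neither knows the service time of the customer who is asking for admission. Information on rejected customers is included for convenience, since the controller could simulate it. We define arrivals on the whole time axis and reject those before time 0.

Put $\chi^*=1\{z>0\}$, $\Lambda=\nu(z>0)$, and

$$u(t)=c\int(\chi^*-\chi)\,d\nu,\qquad K(t)=c\int z(\chi^*-\chi)\,d\nu\ \ge0 .$$

The admission rate is $c\Lambda-u(t)$, and we call $u$ the *cut*. Writing $\Delta=z+\theta s_k$ and applying Little's formula, the long-run cost is $c\int_{z\le0}\Delta\,d\nu+R$, where

$$R=\limsup_{t\to\infty}\frac1t\int_0^t E[\theta X(t')+K(t')]\,dt' . \tag{2.1}$$

The first term is the fluid bound, and $R$ is the regret.

Let $w$ be a positive continuous function on $J$. A *$w$-rule* admits the customers whose index $z/w(k)$ is above a predictable threshold, and rejects those below it. The threshold may use everything the controller knows. For $w(k)=s_k$ the index is $\Delta/s_k-\theta$, so these are the dynamic $c\mu$-rules. For $w\equiv1$ we obtain the *flat-fee rules*, which admit when $\Delta>\theta s_k+f(t)$. Define

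$$d_w=\frac{\left(\int w\,d\eta\right)^2}{\int w^2\,d\eta}\ \le\ \eta(J)=d_1 .$$

THEOREM 2.1. *Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. There are absolute constants*

$$\gamma_0=a,\qquad 2^{-1/3}a\le\gamma_1<a,$$

*such that the following hold under A1 and A2, for $j=0,1$, as $c\to\infty$.*

*(i) The least regret among $w$-rules with information $j$ is*

$$(\gamma_j+o(1))\left(\frac{2\theta^2\Lambda^2c}{d_w}\right)^{1/3}. \tag{2.2}$$

*(ii) The least regret among all policies with information $j$ is (2.2) with $w\equiv1$.*

*(iii) For $j=0$, (2.2) is attained by an explicit $w$-rule whose threshold depends only on the number of idle servers.*

The theorem follows from Theorems 3.1, 3.2, 4.1 and 4.2 below.

COROLLARY 2.1. *Assume A1 and A2, and let $v$ be the coefficient of variation of $s_k$ under $\eta/\eta(J)$. For either controller, the ratio of the least regret of a dynamic $c\mu$-rule to the least regret of any policy tends to $(1+v^2)^{1/3}$. If $v>1$, then for large $c$ a flat fee based only on the number of idle servers beats every informed $c\mu$-rule.*

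PROOF. For $w(k)=s_k$ we have $d_1/d_w=1+v^2$. Moreover, $\gamma_1/\gamma_0\ge2^{-1/3}$. □

From now on $w$ is fixed, with $w\equiv1$ when all policies are considered. We write

$$d=d_w,\qquad N=\left(\frac{2c\Lambda^2}{\theta d}\right)^{1/3},\qquad \tau=\frac{N^2}{c\Lambda},$$

so that (2.2) equals $(\gamma_j+o(1))\theta N$. The letter $C$ denotes constants independent of $c$. An event is *negligible* if its probability is $O(c^{-n})$ for every $n$.

LEMMA 2.1. *(i) A $w$-rule satisfies $u^2/(Cc)\le K\le Cu^2/c$. As $u/c\to0$, we have $K\sim u^2/(2cd)$, and the type distribution of the customers with $\chi\ne\chi^*$ converges weakly to $\pi=w\eta/\int w\,d\eta$.*

*(ii) As $f\to0$, we have $fu-K\le(1+o(1))\,cdf^2/2$, uniformly over $w$-rules. For $w\equiv1$ this holds uniformly over all policies.*

PROOF. As the threshold $y$ tends to 0, A2 gives $u/c\sim y\int w\,d\eta$, $K/c\sim\frac12y^2\int w^2d\eta$ and the stated weak limit, however ties are broken. If $|y|$ is bounded below, then $|u|/c$ and $K/c$ are bounded away from zero and infinity. This proves both parts for $w$-rules. Finally, $fu-K=c\int(f-z)(\chi^*-\chi)\,d\nu$ is maximized by the flat-fee decision $\chi=1\{z>f\}$. □

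We next separate the effect of the policy from the noise. The points $(t,i,S)$ form a Poisson measure $\Pi$, with intensity $\mu$ say, and every policy is predictable for its natural filtration. For predictable $f$, the Burkholder–Davis–Gundy and Kunita inequalities (see Applebaum 2009, §4.4) give two bounds on $I=\int f\,d(\Pi-\mu)$.

- If $1\le p\le2$, then $E|I|^p\le CE\int|f|^pd\mu$.
- If $|f|\le1$ and $\int f^2d\mu\le\sigma^2$ surely, with $\sigma\ge1$, then $\|I\|_p\le C_p\sigma$ for every $p$.

Let $A^*$ and $D^*$ count the arrivals and the service expirations of all customers with $z>0$, admitted or not. Each is a Poisson process of rate $c\Lambda$, and neither depends on the policy. Put

$$m(t)=c\int_{-\infty}^t\!\int(\chi-\chi^*)(t',i)\,g_k(t-t')\,d\nu\,dt'.$$

Then

$$X(t+h)-X(t)=(D^*-A^*)(t,t+h]+\int_t^{t+h}(u+m)\,dt'+n(t,t+h], \tag{2.3}$$

where $n(t,t+h]$ is the compensated integral of

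$$(\chi^*-\chi)(t',i)\,\big[1\{t<t'\le t+h\}-1\{t<t'+S\le t+h\}\big].$$

For an uninformed controller, the departure intensity $M(t)$ is the sum of the hazard rates $g_k/\bar G_k$ of the customers in service, evaluated at their ages. This sum is an integral against $\Pi$ with compensator $c\Lambda+m(t)$. Since $\int g_k^{7/4}\bar G_k^{-3/4}\le4H^{3/4}$, we get

$$\|M(t)-c\Lambda-m(t)\|_{7/4}\le Cc^{4/7}. \tag{2.4}$$

The intensity of $D^*$ obeys the same bound with $m=0$.

## 3. Lower Bounds

The constants $\gamma_j$ are the values of two Brownian control problems. A *system* on $[0,T]$ consists of a filtration $(\mathcal G_t)$ and a process

$$Y(t)=Y(0)+Z(t)+V(t)\ge0,$$

where $Y(0)$ is $\mathcal G_0$-measurable and $V$ is adapted and absolutely continuous, with $V(0)=0$.

- In a system of *type 0*, $Z$ is a $\mathcal G$-Brownian motion with variance 2.
- In a system of *type 1*, $Z=W-B$. Here $B$ is a standard $\mathcal G$-Brownian motion, and $W$ is a standard Brownian path that is $\mathcal G_0$-measurable. It represents the departures, which are known in advance.

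Define

$$\gamma_j=\liminf_{T\to\infty}\ \frac1T\ \inf_{\text{type }j}E\int_0^T\left(Y+\tfrac14V'^2\right)dt .$$

For $y>0$ let $\varphi(y)=\mathrm{Ai}'(y-a)/\mathrm{Ai}(y-a)$. Standard properties of $\mathrm{Ai}$ give

$$\varphi'+\varphi^2=y-a,\qquad |\varphi(y)-1/y|\le C\sqrt y,\qquad \varphi(y)\sim-\sqrt y\quad(y\to\infty). \tag{3.1}$$

The Hadamard product gives $\varphi'(y)=-\sum_n(y-a-a_n)^{-2}$, where the $a_n\le-a$ are the zeros of $\mathrm{Ai}$. Hence $\varphi$ is decreasing and convex.

The diffusion $dY=2\varphi(Y)\,dt+dZ$ of Ferrari and Spohn (2005) stays positive and has a stationary density proportional to $\mathrm{Ai}(y-a)^2$. Started from an independent point with that density, it is a system of either type. We call it the *Airy system*. An integration by parts shows that its cost rate is $E[Y+\varphi(Y)^2]=a$.

THEOREM 3.1. *We have $\gamma_0=a$ and $2^{-1/3}a\le\gamma_1<a$.*

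PROOF. We use Föllmer's inequality (see Lehec 2013, Proposition 1). If $\beta$ is a standard Brownian motion and $V$ is adapted, the relative entropy of the law of $\beta+V$ with respect to Wiener measure is at most $\frac12E\int V'^2$.

Put $\kappa=j+1$. Apply the inequality to $Z/\sqrt2$ if $j=0$, and to $B$ conditionally on $W$ if $j=1$. By convexity of relative entropy, in both cases the law of $Z+V$ has entropy at most $\frac\kappa4E\int V'^2$ with respect to that of $Z$. Also $Y\ge Z+V-\min(Z+V)$. The Gibbs variational inequality therefore gives

$$\kappa\,E\int_0^T\left(Y+\tfrac14V'^2\right)\ \ge\ -\log E\exp\Big(-\kappa\int_0^T(Z-\min Z)\Big).$$

The last expectation equals

$$\kappa T\int_0^\infty E\Big[e^{-\kappa\int_0^T(y+Z)};\ y+\min Z\ge0\Big]dy=\kappa T\,\langle1,e^{-T\mathcal H}1\rangle,$$

where $\mathcal H=-d^2/dy^2+\kappa y$ on $(0,\infty)$ with a Dirichlet condition. The lowest eigenvalue of $\mathcal H$ is $\kappa^{2/3}a$, and $e^{-\mathcal H}1\le Ce^{-\kappa y}$ is square integrable. So the expectation is at most $CTe^{-\kappa^{2/3}aT}$, and $\gamma_j\ge\kappa^{-1/3}a$. The Airy system now shows that $\gamma_0=a$.

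To prove $\gamma_1<a$, we let the Airy system build up a reserve before a lull in departures. On $[0,2h]$ put

$$\xi=1\{W(2h)<W(h)\},\qquad \delta(t)=\xi\min(t,2h-t).$$

Then $Y+\varepsilon\delta$ is a system of type 1. Since $Y$ is stationary and $\xi$ is independent of $Y$ on $[0,h]$, the derivative of the cost at $\varepsilon=0$ is

$$E\int_0^{2h}\big(\delta+\varphi(Y)\delta'\big)=\frac{h^2}2-\int_0^h\mathrm{Cov}\big(\xi,\varphi(Y(h+t))\big)\,dt. \tag{3.2}$$

Write $\varphi=\varphi_0+\varphi_1$, where both terms are nonincreasing and $\varphi_0'$ is smooth, nonzero and compactly supported in $(0,\infty)$.

Condition on $Y(h)$, on $B$, and on the bridge of $W$ over $[h,2h]$. The independent variable $W(2h)-W(h)$ then acts as a constant drift, so $Y(h+t)$ is nondecreasing in it. Hence $\mathrm{Cov}(\xi,\varphi_1(Y(h+t)))\ge0$.

For $\varphi_0$, Itô's formula gives

$$\varphi_0(Y(h+t))=\varphi_0(Y(h))+\varphi_0'(Y(h))\,\big(Z(h+t)-Z(h)\big)+O(h)\quad\text{in }L^2 .$$

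The covariance of this variable with $\xi$ is $|E\varphi_0'(Y)|\,t/\sqrt{2\pi h}+O(h)$. Thus (3.2) is at most $Ch^2-h^{3/2}/C$, which is negative for small $h$. Fix such an $h$ and a small $\varepsilon$, and repeat the perturbation on consecutive intervals of length $2h$. The resulting cost rate is below $a$. □

THEOREM 3.2. *Assume A1 and A2. Every sequence of $w$-rules with information $j$ satisfies $\liminf R/(\theta N)\ge\gamma_j$. With $w\equiv1$, so does every sequence of policies with information $j$.*

The proof is given in the appendix.

## 4. Finding an Asymptotically Optimal Policy

We specify a $w$-rule by its cut $u$. It admits the customers of highest index, up to the total rate $c\Lambda-u$, and breaks ties by the uniform mark.

In this section $u(t)$ is a function of $X(t-)$ and of stationary processes that do not depend on past decisions. The loss system is empty whenever the infinite-server system fed by all arrivals is empty. It therefore has a stationary version, with which it coincides after a finite time. We work with that version, so that $R=E[\theta X+K]$.

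Call a sequence of such rules *capped* if there are $b\asymp c^{4/5}$ and $x_1\asymp c^{3/5}$ such that $u\ge-b$ always and $u=-b$ whenever $X\ge x_1$.

These rules have no product form in general. The main difficulty is that past cuts come back through the term $m$ in (2.3). The next lemma controls this effect.

LEMMA 4.1. *Under A1 and A2, capped rules have the following properties.*

*(i) Outside a negligible event, $X\le x_1+2c^{5/9}$.*

*(ii) $E|u|=O(c^{4/5})$, and $\|m\|_p=O(c^{4/5})$ for every $p$.*

*(iii) For each $\varepsilon>0$ there are $\delta>0$ and $C$ such that*

$$\|m\|_2\le\varepsilon\|u\|_2+C\left(c^{3/5}+c\Pr(|u|>\delta c)^{1/2}\right).$$

The proof is in the appendix. Now let $x_1=\lceil c^{3/5}\rceil$ and, when $x$ servers are idle, use the cut

$$u(x)=\min\{c\Lambda,\ u^\circ(\min(x,x_1))\},\qquad u^\circ(x)=\frac{2c\Lambda}N\,\varphi\Big(\frac{x+1}N\Big). \tag{4.1}$$

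By (3.1) this rule is capped. For large $c$ it has $u(0)=c\Lambda$, as feasibility requires. It uses the service laws only through their means.

THEOREM 4.1. *Under A1 and A2, the rule (4.1) has regret at most $(a+o(1))\theta N$.*

PROOF. In stationarity, up- and down-crossings of each level balance. Thus $E[q(X)(c\Lambda-u)]=E[q(X+1)M]$ for every function $q$, that is,

$$E[q(X)u]=c\Lambda\,E[q(X)-q(X+1)]-E[q(X+1)(M-c\Lambda)]. \tag{4.2}$$

Put $I=1/(X+2)$ and $Q=E[cI^2+X+2]$, so that $Q\ge c^{1/3}$. By (3.1) and Lemma 2.1, $cI^2\le CK$ when $X/N$ is below a small constant. Otherwise $cI^2\le Cc^{1/3}$. Together with (3.1), this gives

$$Q\le C(R+c^{1/3}),\qquad \|u\|_2^2+\|u^\circ(X)\|_2^2\le CcQ. \tag{4.3}$$

It is therefore enough to prove that $R\le a\theta N+o(Q)$.

*The system is rarely almost full.* By (3.1), $u\ge2c\Lambda I-Cc^{4/5}$. In (4.2) take $q(x)=(x+2)^{-3/2}$, for which $q(x)-q(x+1)\le\frac32(x+2)^{-5/2}$. Hölder's inequality, Lemma 4.1(ii) with $p=4$, and (2.4) give

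$$\tfrac12c\Lambda\,EI^{5/2}\le E\big[I^{3/2}\big(Cc^{4/5}+|M-c\Lambda|\big)\big]\le Cc^{4/5}(Q/c)^{3/4}+Cc^{4/7}(Q/c)^{3/7}.$$

Both terms on the right are $o(Q)$, because $Q\ge c^{1/3}$. Hence

$$c\Pr(X\le n)=o(Q)\quad\text{for each fixed }n. \tag{4.4}$$

For large $c$, the event $|u|>\delta c$ forces $X\le n$ for some $n$ depending only on $\delta$. Lemma 4.1(iii) now gives $\|m\|_2=o(\sqrt{cQ})$.

*Verification.* Take $q=u^\circ/(cd)$. On $\{0,\dots,c+1\}$ this function is bounded uniformly in $c$, and $Eq(X+1)^2\le CQ/c$. Hence

$$\big|E[q(X+1)(M-c\Lambda)]\big|\le C(Q/c)^{1/2}\|m\|_2+C(Q/c)^{3/7}c^{4/7}=o(Q).$$

By (4.2),

$$R=E\big[\theta X+K-q(X)u+c\Lambda\big(q(X)-q(X+1)\big)\big]+o(Q).$$

Fix $\varepsilon>0$. If $n$ and $c$ are large, then for $n<x\le x_1+2c^{5/9}$ the ratio $u/c$ is small and $u=(1+o(1))u^\circ$. Lemma 2.1 gives, for such $x$,

$$K-qu\le-\frac{(u^\circ)^2}{2cd}+\frac{\varepsilon(u^\circ)^2}{c}.$$

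For other $x$ each of these terms is $O(c)$, so by (4.4) and Lemma 4.1(i) they contribute $o(Q)$. By (4.3) we may thus replace $K-qu$ with $-(u^\circ)^2/(2cd)$, at the price of an error $o(Q)$.

Finally, let $y=(x+1)/N$. The convexity of $\varphi$, the identity $2c\Lambda^2/(dN^2)=\theta N$, and (3.1) give

$$\theta x-\frac{u^\circ(x)^2}{2cd}+c\Lambda\big(q(x)-q(x+1)\big)\le\theta x-\theta N\big(\varphi(y)^2+\varphi'(y)\big)=a\theta N-\theta .$$

Hence $R\le a\theta N+o(Q)$. □

The informed controller works in two stages. It first uses the known departures to compute a target path for the number of idle servers. It then steers the real system along that path.

LEMMA 4.2. *Under A1 and A2, for each $\varepsilon\in(0,1)$ there are stationary processes $P(t)$ and $u_0(t)$, known to the informed controller and unaffected by its decisions, with the following properties for large $c$.*

*(i) $\varepsilon N\le P\le CN$ and $|u_0|\le c^{3/4}$.*

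*(ii) On any given interval of length $\tau$, outside a negligible event, $dP=dD^*-dA^*+u_0\,dt$.*

*(iii) $E[\theta P+u_0^2/(2cd)]\le(\gamma_1+9\varepsilon)\theta N$.*

The construction is in the appendix. Let $e=X-P$ and $\rho=c^{0.3}$, and define the feedback

$$F(y)=\begin{cases}c^{0.65}(|y|/\rho)^6,&y<0,\\ -c^{0.65}(y/\rho)^{1/2}=-\sqrt{cy},&y\ge0.\end{cases}$$

Using left limits, apply the cut

$$u=\max\{u_0+F(e),\,-c^{4/5}\}\ \text{ if }X>0,\qquad u=c\Lambda\ \text{ if }X=0. \tag{4.5}$$

Since $e\ge-CN$, we have $|u|\le Cc^{0.85}$ when $X>0$. The rule is capped, with $x_1=2c^{3/5}$.

THEOREM 4.2. *Under A1 and A2, the rule (4.5) has regret at most $(\gamma_1+9\varepsilon+o(1))\theta N$.*

PROOF. By (2.3) and Lemma 4.2(ii), $de=(u-u_0+m)\,dt+d\bar n$. Outside a negligible event, the increments of $\bar n$ over a given interval of length at most $\tau$ agree with those of $n$. We smooth this noise. Let $h=c^{-0.42}$ and

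$$\tilde e(t)=e(t)-\frac1h\int_0^h\bar n(t-h',t]\,dh',\qquad \tilde m(t)=m(t)+\frac{\bar n(t-h,t]}h .$$

Then $\tilde e$ is stationary and absolutely continuous, with $\tilde e'=u-u_0+\tilde m$.

For $h'\le h$, the moment bounds of §2 and Lemma 4.1(ii) give

$$\|\bar n(t-h',t]\|_p\le C_p\sqrt{ch}=C_pc^{0.29},\qquad \|\bar n(t-h,t]\|_2\le C(hc^{4/5})^{1/2}.$$

It follows that $|e-\tilde e|\le\rho$ outside a negligible event, and that

$$\|\tilde m\|_p\le C_pc^{4/5},\qquad \|\tilde m\|_2\le\|m\|_2+Cc^{0.61}. \tag{4.6}$$

Outside a negligible event we also have $X\le3c^{3/5}$. In every case of (4.5), $u-u_0$ then has the sign of $F(e)$ and at least a quarter of its size. If moreover $|\tilde e|>2\rho$, the ratio $F(e)/F(\tilde e)$ lies between two positive constants.

Let $p$ be even and put $\psi(y)=F(y)1\{|y|>2\rho\}$. Stationarity gives $E[\psi(\tilde e)^{p-1}\tilde e']=0$. Therefore

$$E\,\psi(\tilde e)^p\le CE\big[|\psi(\tilde e)|^{p-1}|\tilde m|\big]+o(1).$$

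By Hölder's inequality, and since $|F|\le Cc^{0.65}$ on $[-3\rho,3\rho]$,

$$\|F(e)\|_p\le C_p\big(\|\tilde m\|_p+c^{0.65}\big). \tag{4.7}$$

If $X=0$, then $e\le-\varepsilon N$, so $F(e)\ge c^{0.85}/C$. By (4.6) and (4.7) with large $p$, this event is negligible.

When $X>0$ we have $|u-u_0|\le|F(e)|$. Take $p=2$ in (4.7) and apply Lemma 4.1(iii). This yields

$$\|F(e)\|_2\le o(1)\big(\|u_0\|_2+\|F(e)\|_2\big)+o(c^{2/3}).$$

Since $\|u_0\|_2=O(c^{2/3})$, both $\|F(e)\|_2$ and $\|u-u_0\|_2$ are $o(c^{2/3})$. Consequently $Ee^+\le\|F(e)\|_2^2/c=o(N)$. By Lemma 2.1, $EK=Eu_0^2/(2cd)+o(N)$. Lemma 4.2(iii) completes the proof. □

As $\varepsilon$ is arbitrary, this completes the proof of Theorem 2.1.

EXAMPLE 4.1. A rental fleet serves two types of customer, with mean durations of 1 and 30 days and any service densities satisfying A1. Each type arrives at rate $2c/31$, and for each type $\Delta/s_k$ is uniform on $[0,1]$. Then $\theta=1/2$ and $\eta(\{k\})$ is proportional to $1/s_k$, so $1+v^2=961/120$.

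In the limit, the best uninformed $c\mu$-rule has just over twice the regret of the flat fee (4.1). The best $c\mu$-rule that knows every return date still has more than 1.58 times that regret. □

## 5. Conclusions

For large overloaded loss systems satisfying A1 and A2, the effects of ranking and of information on the optimal regret separate exactly. Ranking enters through $d_w$, which is maximized by a flat fee. The static $c\mu$ order remains asymptotically optimal only when all marginal customers have the same mean service time. Information enters through a universal constant. It equals $a$ whether the controller sees only the number of idle servers or the entire past, and it falls to $\gamma_1<a$ when remaining service times are known.

We have characterized and bounded $\gamma_1$, but we have no closed form for it. The problem resembles that of Brownian motion above a quenched random wall (Mallein and Miłoś 2018). Service laws with atoms, service times announced before admission, and critical loading are not covered by our results.

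## Appendix

For a fixed starting time $t_0$ and $0\le t\le T$, define

$$B^c(t)=\frac{A^*(t_0,t_0+t\tau]-N^2t}{N},\qquad W^c(t)=\frac{D^*(t_0,t_0+t\tau]-N^2t}{N}.$$

Let $W_0^c$ be the part of $W^c$, centered by its own mean, that comes from customers who arrived before $t_0$. The informed controller knows its whole path at time $t_0$.

LEMMA 6.1. *The triple $(W_0^c,W^c,B^c)$ converges in law to $(W,W,B)$, where $W$ and $B$ are independent standard Brownian motions.*

PROOF. Both $W^c$ and $B^c$ are centered Poisson processes of rate $N^2$, divided by $N$. By A1, the number of customers who both arrive and expire in the window is Poisson with mean $O(c\tau^2)=o(N^2)$. Hence $W^c-W^c_0\to0$ uniformly in probability. Finally, $W^c_0$ is independent of $B^c$. □

PROOF OF THEOREM 3.2. Pass to a subsequence along which $R/(\theta N)\to\varrho<\infty$. For each $c$, let $t_0$ be an independent time, uniform on a long interval starting at 0. Choose the interval so long that $E[\theta X+K](t_0+h)\le R+1$ for $0\le h\le1$, and that the end effects in the averages below are $o(1)$.

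*Step 1: the dynamics in a short window.* By A2,

$$c\int|\chi-\chi^*|\,d\nu\le c\,\nu(|z|\le c^{-1/3})+c^{1/3}K$$

has time average $O(c^{2/3})$ in expectation. Let $\omega(h)=\sup_k\|g_k(\cdot+h)-g_k\|_{L^1(\mathbb R)}$. It tends to 0 with $h$, because $\{g_k\}$ is compact in $L^1$. Fubini's theorem gives

$$E|m(t_0)|\le Cc^{2/3},\qquad E|m(t_0+h)-m(t_0)|\le C\omega(h)c^{2/3}+o(1),$$

$$E\,n(t_0,t_0+h]^2\le Chc^{2/3}+o(1).$$

Fix $T$. For $0\le t\le T$ put

$$Y^c(t)=\frac{X(t_0+t\tau)}N,\qquad U^c(t)=\frac1N\int_{t_0}^{t_0+t\tau}u,\qquad K^c(t)=\frac{K(t_0+t\tau)}{\theta N},\qquad m^c=\frac{\tau\,m(t_0)}N .$$

Then (2.3) becomes

$$Y^c(t)=Y^c(0)+m^ct+W^c(t)-B^c(t)+U^c(t)+o(1)\quad\text{in }L^1. \tag{6.1}$$

Moreover $E[Y^c(0)+|m^c|]\le C_0$, with $C_0$ independent of $T$.

*Step 2: passage to the limit.* Apply Lemma 2.1(ii) with $f=\beta\theta\tau$. Uniformly for bounded $\beta$, it gives

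$$K^c\ge\beta\,(U^c)'-\beta^2-o(1). \tag{6.2}$$

For each fixed $\beta>0$ and large $c$, the oscillation of $U^c$ over an interval of length $h$ is therefore at most $2\beta h+\beta^{-1}\int_0^TK^c$. So $U^c$ is tight. Along a further subsequence, $(Y^c(0),m^c,W^c,B^c,U^c)$ converges in law to some $(Y(0),\hat m,W,B,U)$.

Put $Z=W-B$ and $Y(t)=Y(0)+\hat mt+Z(t)+U(t)$. By (6.1), $Y\ge0$.

Integrate (6.2) over the cells of a dyadic partition, maximize over $|\beta|\le\beta_0$ in each cell, and apply Fatou's lemma. Then let $\beta_0\to\infty$ and refine the partition. This shows that $U$ is absolutely continuous and that

$$E\int_0^T\left(Y+\tfrac14U'^2\right)\le\varrho T. \tag{6.3}$$

*Step 3: the filtration.* If $j=1$, let $\mathcal G_t$ be generated by $Y(0)$, $\hat m$, all of $W$, and $(B,U)$ up to time $t$. The process $B^c$ is a martingale for the informed controller, who knows $W^c_0$ at the start of the window. Second moments are bounded, so $B$ is a $\mathcal G$-martingale.

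If $j=0$, let $\mathcal G_t$ be generated by $Y(0)$, $\hat m$, and $(Z,U)$ up to time $t$. By (2.4) for $D^*$, the process $W^c-B^c$ differs from a martingale of the uninformed controller by $O(c^{4/7}\tau/N)=o(1)$ in $L^1$. So $Z$ is a $\mathcal G$-martingale.

In both cases Lévy's characterization gives the Brownian property required of a system of type $j$.

*Step 4: removing the free drift.* By (6.3) there is $T'\in[T-\sqrt T,T]$ with $EY(T')\le C\sqrt T$. Put $V(t)=\hat mt+U(t)$. Then $E|V(T')|\le C\sqrt T$ and $V'^2\le U'^2+2\hat mV'$.

Fix $n$. Use $(Y,V)$ on the $\mathcal G_0$-measurable event $\{|\hat m|\le n\}$, and use the Airy system on its complement. The complement has probability at most $C_0/n$. The cost rate of the Airy system is stationary and integrable, so it contributes at most $\epsilon_nT$, where $\epsilon_n\to0$ independently of $T$.

We obtain a system of type $j$ on $[0,T']$ with cost at most $\varrho T+Cn\sqrt T+\epsilon_nT$. Letting $T\to\infty$ and then $n\to\infty$ gives $\gamma_j\le\varrho$. □

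PROOF OF LEMMA 4.1. (i) Call a customer *eligible* if the cut $-b$ would admit it. Let $O(t)$ be the number of eligible customers whose service times have not expired at time $t$. It is Poisson with mean $c+b'$, where $0\le b'\le Cb$. The number of rejected customers among them is

$$\Gamma(t)=O(t)-c+X(t),$$

and it can increase only when $X<x_1$.

Poisson tail bounds, applied on a grid of mesh $1/c$, show that two statements hold outside a negligible event. First, $|O(t)-c-b'|\le c^{5/9}$ throughout $[-c,0]$. Second, at most $c^{5/9}$ of the customers counted by $O(0)$ arrived before time $-c$. Indeed, their mean number is $O(1)$ by A1.

If $\Gamma$ does not increase in $[-c,0]$, then $\Gamma(0)\le c^{5/9}$. Otherwise, evaluating $\Gamma$ at its last increase gives

$$\Gamma(0)\le b'+c^{5/9}+x_1. \tag{6.4}$$

So (6.4) holds in both cases. Since $X(0)=\Gamma(0)+c-O(0)$, part (i) follows.

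(ii) Eligible customers are rejected at rate $u+b\ge0$. The variable $\Gamma(0)$ is an integral against $\Pi$, and it differs from its compensator by $O(\sqrt c)$ in every $L^p$. Let $h_0=1/(2H)$. Since $\bar G_k\ge1/2$ on $[0,h_0]$, the compensator is at least $\frac12\int_{-h_0}^0(u+b)$. Hence (6.4) gives

$$\Big\|\int_{-h_0}^0|u|\Big\|_p\le C_pc^{4/5}.$$

For a $w$-rule, $\chi-\chi^*$ has one sign at each time. So $|m(0)|\le\int_0^\infty H(1+t)^{-3}|u(-t)|\,dt$. Stationarity and Minkowski's inequality now prove (ii).

(iii) Let $g^u$ and $\bar G^u$ be the service density and tail of the customers with $\chi\ne\chi^*$ under the cut $u$. Let $g$ and $\bar G$ be those of the mixture $\pi$ of Lemma 2.1. By that lemma and A1, $g^u\to g$ and $\bar G^u\to\bar G$ in $L^1$ as $u/c\to0$. Since $\int\chi^*s_k\,d\nu=1$, we have

$$m(0)=-\int_0^\infty g^{u(-t)}(t)\,u(-t)\,dt,\qquad X(0)=\int_0^\infty\bar G^{u(-t)}(t)\,u(-t)\,dt+\zeta,$$

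where $\zeta$ is a compensated integral with $\|\zeta\|_2\le C\sqrt c$.

The function $H(1+t)^{-3}$ dominates $|g^u-g|$. The Cauchy–Schwarz inequality with this weight, together with stationarity, gives

$$\|m+g*u\|_2^2\le CE\big[u^2\|g^u-g\|_{L^1}\big].$$

The weight $H(1+t)^{-2}$ gives the corresponding bound for $X-\zeta-\bar G*u$. For any $\varepsilon'>0$ and a suitable $\delta$, both errors therefore have $L^2$ norm at most

$$\varepsilon'\|u\|_2+Cc\Pr(|u|>\delta c)^{1/2}. \tag{6.5}$$

Extend $g$ and $\bar G$ by zero to negative arguments. The Fourier transform of $\bar G$ is positive at 0. Elsewhere it equals $(1-\hat g(\omega))/(\mathrm i\omega)$, which is nonzero because $g$ is a probability density.

Wiener's Tauberian theorem (Rudin 1991, Chapter 9) states that the translates of an integrable function with nowhere vanishing transform span a dense subspace of $L^1(\mathbb R)$. Approximate $g$ within $\varepsilon/2$ by a finite combination of translates of $\bar G$. By stationarity,

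$$\|g*u\|_2\le\tfrac\varepsilon2\|u\|_2+C_\varepsilon\|\bar G*u\|_2 .$$

Combine this with $\|X\|_2\le Cc^{3/5}$ and with (6.5), choosing $\varepsilon'$ small in terms of $C_\varepsilon$. □

PROOF OF LEMMA 4.2. We measure time in units of $\tau$ and servers in units of $N$. Let $Z^c$ denote $D^*-A^*$ in these units.

*Step 1: a safe path.* Let $L$ move with drift

$$\beta(L)=(L-\varepsilon)^{-4}-(2\varepsilon-L)^{-4}$$

and jump with $Z^c$. Shorten a jump when necessary, so that $L$ stays in $[\varepsilon+c^{-0.01},\,2\varepsilon-c^{-0.01}]$. The drift is a strict contraction and the jumps do not increase distances. Hence there is a unique stationary solution, and it is adapted to the past of $Z^c$. Let $\tilde Z$ be $Z^c$ with these shortened jumps.

Put

$$\Xi=\sup_{0\le t\le1,\ h>0}\frac{|Z^c(t)-Z^c(t-h)|}{h^{1/3}+h+N^{-1/3}} .$$

On an interval of length $h\ge1/N$, the oscillation of each centered Poisson component of $Z^c$ has $L^p$ norm at most $C_p\sqrt h$. Summing over dyadic scales shows that every moment of $\Xi$ is bounded uniformly in $c$.

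Suppose that at a time $t\in[0,1]$ the distance from $L$ to one end of $(\varepsilon,2\varepsilon)$ is $r\le\varepsilon/8$. Let $h$ be the time elapsed since that distance was last at least $2r$. During this time the inward drift was at least $r^{-4}/32$, and shortening of jumps only acted inward. Thus

$$r+hr^{-4}/32\le\Xi\,(h^{1/3}+h+N^{-1/3}).$$

By the weighted arithmetic–geometric mean inequality and $r\ge c^{-0.01}$, the left side is at least $r^{-2/3}(h^{1/3}+h+N^{-1/3})/C$. Hence $r^{-2/3}\le C\Xi$.

It follows that all moments of $\beta(L)$ are bounded by constants independent of $c$. It also follows that a shortened jump in a given unit interval is a negligible event. In addition, $|\beta(L)|\le c^{0.04}$ surely.

*Step 2: a regular Brownian control.* Choose a large $T$ and a system of type 1 with cost at most $(\gamma_1+\varepsilon)T$. Replace $Y(0)$ and $V'$ by their conditional expectations given $(W,B)$. This preserves $Y\ge0$ and does not increase the cost. Increments of $B$ after $t$ are independent of $\mathcal G_t$. So $Y(0)$ now depends only on $W$, and $V'(t)$ only on $W$ and on $B$ up to time $t$.

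Approximate $Y(0)+3\varepsilon$ in $L^1$ by a bounded continuous function $y^\circ$ of $W$. Approximate $V'$ in $L^2$ by a step process $(V^\circ)'$ whose value on each step is a bounded continuous function of $W$ and of $B$ up to the start of that step. For close enough approximations, $Y^\circ=y^\circ+Z+V^\circ$ satisfies

$$E\int_0^T\left(|Y^\circ|+\tfrac14(V^\circ)'^2\right)\le(\gamma_1+5\varepsilon)T,\qquad \Pr(\min Y^\circ\le2\varepsilon)\le T^{-1/2}. \tag{6.6}$$

*Step 3: joining the blocks.* Divide the time axis into blocks of length $T$, with an independent uniform phase. In each block, evaluate $y^\circ$ and $V^\circ$ at $(W_0^c,B^c)$, and form $Y^\circ$ with the increments of $\tilde Z$ in place of $Z$. The informed controller can do this. By Lemma 6.1 and uniform integrability, (6.6) holds for the upper limits as $c\to\infty$.

With $t$ measured from the start of the block, put $\ell(t)=\min(t,T-t)$ and

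$$\hat P=\max\{L,\ \min(Y^\circ,L+\ell)\}.$$

At the ends of each block $\hat P=L$, so the pieces join. The process $\hat P$ is stationary, and $\hat P-\tilde Z$ is absolutely continuous. Let $\hat u$ be a predictable version of its derivative. Almost everywhere, $\hat u=(V^\circ)'$ where $\hat P=Y^\circ$, and $|\hat u|\le|\beta(L)|+1$ elsewhere. Also

$$\varepsilon\le\hat P\le\min(|Y^\circ|,T)+2\varepsilon .$$

The inequality $\hat P\ne Y^\circ$ requires $Y^\circ\le2\varepsilon$ or $Y^\circ\ge\ell$. We have $\ell\ge\sqrt T$ except on a set of length $2\sqrt T$. By (6.6) and Markov's inequality, the expected fraction of time with $\hat P\ne Y^\circ$ is therefore at most $CT^{-1/2}+o(1)$. The Cauchy–Schwarz inequality and Step 1 give

$$\limsup_{c\to\infty}E\left[\hat P+\tfrac14\hat u^2\right]\le\gamma_1+7\varepsilon+C_\varepsilon T^{-1/4}.$$

The constant $C_\varepsilon$ does not depend on $T$. So $T$ can be chosen in Step 2 to make the last term at most $\varepsilon$.

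Return to the original units by setting $P(t)=N\hat P(t/\tau)$ and $u_0(t)=(N/\tau)\,\hat u(t/\tau)$. Parts (i) and (ii) follow from Step 1 and the bounds on $\hat P$ and $\hat u$. Part (iii) follows from $u_0^2/(2cd)=\theta N\hat u^2/4$. □

## References

Applebaum, D., *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press, 2009.

Balseiro, S. R., W. Ma, and W. Zhang, "Dynamic Pricing for Reusable Resources: The Power of Two Prices," arXiv:2308.13822, 2023.

Besbes, O., A. N. Elmachtoub, and Y. Sun, "Static Pricing: Universal Guarantees for Reusable Resources," *Oper. Res.*, 70 (2022), 1143–1152.

Bray, R. L., "The Lookahead Required to Bound Costs in the Overloaded Loss Network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

Carrizosa, E., E. Conde, and M. Muñoz-Márquez, "Admission Policies in Loss Queueing Models with Heterogeneous Arrivals," *Management Sci.*, 44 (1998), 311–320.

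Elmachtoub, A. N. and J. Shi, "The Power of Static Pricing for Reusable Resources," arXiv:2302.11723, 2023.

Ferrari, P. L. and H. Spohn, "Constrained Brownian Motion: Fluctuations Away from Circular and Parabolic Barriers," *Ann. Probab.*, 33 (2005), 1302–1325.

Garg, N. and H. Nazerzadeh, "Driver Surge Pricing," *Management Sci.*, 68 (2022), 3219–3235.

Kim, J. and R. S. Randhawa, "The Value of Dynamic Pricing in Large Queueing Systems," *Oper. Res.*, 66 (2018), 409–425.

Lehec, J., "Representation Formula for the Entropy and Functional Inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 49 (2013), 885–899.

Levi, R. and A. Radovanović, "Provably Near-Optimal LP-Based Policies for Revenue Management in Systems with Reusable Resources," *Oper. Res.*, 58 (2010), 503–507.

Lippman, S. A. and S. M. Ross, "The Streetwalker's Dilemma: A Job Shop Model," *SIAM J. Applied Mathematics*, 20 (1971), 336–342.

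Mallein, B. and P. Miłoś, "Brownian Motion and Random Walk above Quenched Random Wall," *Ann. Inst. H. Poincaré Probab. Statist.*, 54 (2018), 1877–1916.

Miller, B. L., "A Queueing Reward System with Several Customer Classes," *Management Sci.*, 16 (1969), 234–245.

Örmeci, E. L., A. Burnetas, and J. van der Wal, "Admission Policies for a Two Class Loss System," *Stochastic Models*, 17 (2001), 513–539.

Rudin, W., *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

Spencer, J., M. Sudan, and K. Xu, "Queuing with Future Information," *Ann. Appl. Probab.*, 24 (2014), 2091–2142.

Xie, X., I. Gurvich, and S. Küçükyavuz, "Dynamic Allocation of Reusable Resources: Logarithmic Regret in Overloaded Networks," *Oper. Res.*, 73 (2025).
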